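\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mB}{\mathsf{B}}

\title{Newton trajectories of random separable and sparse problems:\\
a square-root law and superpolynomial length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory methods for nonconvex optimization follow the curve on which the
gradient is parallel to a fixed vector, in the hope of meeting many local
minimizers and perhaps a global one. We determine how many they meet on
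separable objectives in $n$ variables whose terms have boundedly many inflection
points, with distinct and bounded slopes there. For a Gaussian direction and a
Gaussian linear perturbation of size $\sigma\le1$, with high probability no
component of the curve contains more than $\exp(O(\sqrt{n/\sigma}))$ stationary
points. If every term has two wells separated by a barrier of fixed steepness,
the unbounded component contains $\exp(\Omega(\sqrt n))$ of the
$\exp(\Theta(n))$ local minimizers, and for equal terms the exponent has the
exact order $\min\{n,\sqrt{n/\sigma}\}$. The proof rests on an exact description
of the components. For random quartic double wells, the count
$\exp(\Theta(\sqrt n))$ of stationary points survives every regular coupling
whose partial derivatives are at most $n^{-1/2}$ and whose Hessian has norm at
most one. We also treat random sparse polynomials with couplings of unit size, in
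which each variable enters at most $D$ mixed monomials. With high probability the
curve has length $\exp(\Omega(n^{1/(D+2)}))$ before its first stationary point,
and from degree six on all stationary points of its unbounded component miss the
minimum value by $\Omega(n)$.
\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{eq:opt}
  \min_{x\in\R^n} f(x),
\end{equation}
where $n$ is large and $f$ has many local minimizers. Write $g=\nabla f$. Along
the continuous Newton flow $\nabla^2f(x)\dot x+g(x)=0$ the gradient keeps its
direction. The orbit of $x_0$ therefore lies in the \emph{Newton trajectory}
\begin{equation}\label{eq:T}
  \T=\{x\in\R^n:\ g(x)=\tau v\ \text{for some }\tau\in\R\},
\end{equation}
where $v=g(x_0)$. This set is generically a curve, and it contains every
stationary point of $f$. Branin \cite{Branin} proposed to follow it through the
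singular points of the Hessian and past the stationary points already found.
Smale's global Newton method \cite{Smale} follows the same curve from a remote
starting point. Luo, Xiao, Lv and Zhang \cite{LXLZ} give this as the reason to
prefer continuation to line search and trust-region methods: tracking the
trajectory can produce many local minimizers, and possibly a global one, though
perhaps at a higher cost. Their convergence theorem assumes strong convexity, so
it does not address this claim. Their experiments include several separable
multimodal functions with $n=1000$. This suggests three questions about typical
large problems. How many local minimizers lie on one component of $\T$? Is a
global minimizer among them? How long is the way to them?

It is known from examples that Branin's method can fail and that $\T$ can be
disconnected \cite{Brent,Diener}. In practice further stationary points are also
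sought by deflation \cite{LXZ}. Real path-following methods can take
exponentially many steps in the worst case \cite{Murty,HPV}. Over the complex
numbers, where a generic path meets no singularity, homotopy methods have
polynomial average cost \cite{BP,BC}. For random linear complementarity problems,
Megiddo \cite{Megiddo} showed that a random ray meets exponentially many cones in
expectation. A count of that kind includes all components of the solution curve,
whereas a continuation method sees only one. We know of no earlier average-case
or smoothed \cite{ST} estimate for a single component of a real Newton trajectory
in high dimension.

In all the problems below $\T$ generically has one unbounded component, which we
call the \emph{principal branch}. Our results are as follows. The probabilistic
statements hold with the probabilities given in the theorems.
\begin{enumerate}
\item For a generic separable $f$ whose terms have finitely many inflection
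points and superlinear growth, we characterize the stationary points of the
principal branch by a condition on pairs of coordinates. We bound their number
from both sides by counting chains of nested intervals. For double wells this
gives their exact number for each Morse index (Theorem~\ref{thm:count}).
\item Let the terms have boundedly many inflection points, with distinct slopes
in $[-1,1]$. For a Gaussian direction and a Gaussian linear perturbation of size
$\sigma\le1$, every component has at most $\exp(O(\sqrt{n/\sigma}))$ stationary
points and turning points. If each term has a barrier of fixed steepness, the
principal branch has $\exp(\Omega(\sqrt n))$ local minimizers. For equal terms
the dependence on $\sigma$ is also sharp (Theorem~\ref{thm:sqrt}). Thus, for
fixed $\sigma$, the trajectory finds superpolynomially many local minimizers, but
only an exponentially small fraction of them.
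\item For random quartic double wells, we allow an arbitrary coupling with
partial derivatives at most $\epsilon\ge n^{-1/2}$ and Hessian norm at most one.
Every component then has at most $\exp(O(\epsilon n))$ of the $3^n$ stationary
points. At $\epsilon=n^{-1/2}$ a lower bound of the same order holds whenever
$\T$ is a regular curve (Theorem~\ref{thm:weak}).
\item Consider sparse polynomials of fixed even degree with independent uniform
lower-order coefficients, in which each variable enters at most $D$ mixed
monomials. For any fixed direction with nonzero entries, a third of them
comparable to the largest, the trajectory has length
$\exp(\Omega(n^{1/(D+2)}))$ before its first stationary point. If the degree is
at least six, all stationary points of the principal branch lie $\Omega(n)$ above
the minimum (Theorem~\ref{thm:sparse}). In contrast, for generic separable
quartics the principal branch always contains the global minimizers
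(Corollary~\ref{cor:quartic}).
\end{enumerate}

Several of the ideas have predecessors. For separable $f$, following $\T$ is the
mountain climbing problem \cite{Whittaker,GPY} with $n$ climbers. For two
variables, a description of the closed components by pairs of excursions appears
in Pete's work on corner percolation \cite{Pete}. The closest result to our count
is due to Terzi and Mungan \cite{TM}. They showed that the reachable states of
the Preisach model of hysteresis are enumerated by the increasing subsequences of
a permutation. Their system jumps between stable states of two-state elements,
and their number agrees with the index-zero term of our formula for double wells.
Our first-moment estimate for chains is the one used for increasing subsequences
\cite{Hammersley,LP}. The recursion behind our length bound is of the kind
familiar from exponential pivoting examples \cite{Murty}.

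Section~\ref{sec:structure} describes the trajectory of a separable function.
Section~\ref{sec:prob} proves the square-root law. Section~\ref{sec:coupled}
treats coupled problems, and Section~\ref{sec:concl} states what remains open.

\section{The Newton trajectory of a separable function}\label{sec:structure}

We first define the principal branch. We then identify the only obstruction that
keeps a stationary point off it, and finally count the points that avoid this
obstruction.

\subsection{The principal branch}

We regard $v\ne0$ as given and $\tau$ as a continuous function on $\T$. The
stationary points of $f$ are the points of $\T$ with $\tau=0$. A \emph{turning
point} is a local extremum of $\tau$ on $\T$.

\begin{property}\label{prop:branch}
Assume that $\T$ is a one-dimensional manifold without boundary, that $\tau$ is
proper, and that $\tau^{-1}(t)$ is a single point for all large $|t|$. Then $\T$
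has exactly one noncompact component, along which $\tau$ goes from $-\infty$ to
$+\infty$. All other components are closed curves.
\end{property}
\begin{proof}
For large $t$, the function $\tau$ maps $\{|\tau|\ge t\}$ homeomorphically onto
two rays, and the rest of $\T$ is bounded. A noncompact component is a closed
copy of $\R$, so its two ends occupy both rays. A compact connected one-manifold
without boundary is a circle.
\end{proof}

We call the noncompact component the \emph{principal branch} and the others
\emph{loops}.

A \emph{profile} is a continuous function $\phi:\R\to\R$ that has finitely many
strictly monotone pieces and satisfies $\phi(s)\to\pm\infty$ as $s\to\pm\infty$.
Its values at its local extrema are its \emph{turning values}. It has as many
local minima as local maxima. In this section
\[
  f(x)=\sum_{i=1}^n f_i(x_i),
\]
each $f_i'$ is a profile, and all $v_i$ are nonzero. After replacing $x_i$ by
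$-x_i$ where necessary, we have $v_i>0$. Then $\phi_i=f_i'/v_i$ is a profile and
\[
  \T=\{x:\ \phi_1(x_1)=\dots=\phi_n(x_n)\}.
\]
We assume that the problem is \emph{generic}: the local extrema of
$\phi_1,\dots,\phi_n$ have nonzero and pairwise different values. So each turning
value belongs to one coordinate, its \emph{owner}.

At a point of $\T$, at most one coordinate is at a local extremum of its profile.
Near that point $\T$ is parametrized by this coordinate, or by $\tau$ if there is
none. Hence Property~\ref{prop:branch} applies. The \emph{index}
$\operatorname{ind}z$ of a stationary point $z$ is the number of $i$ such that
$\phi_i$ is decreasing at $z_i$. The local minimizers are the stationary points
of index zero.

\subsection{Windows and locks}

A \emph{window} is an interval $W=(a,b)$ with $a<0<b$ whose endpoints are not
turning values. A component of $\phi_i^{-1}(W)$ is a bounded open interval. We
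call each of its two ends \emph{lower} or \emph{upper} according as $\phi_i$
equals $a$ or $b$ there. The interval is a \emph{cap} if both ends are lower, a
\emph{cup} if both are upper, and a \emph{passage} otherwise. A passage contains
a zero of $\phi_i$, and it is oriented from its lower end to its upper end.

For a stationary point $z$, let $I_i(z,W)$ be the component of $\phi_i^{-1}(W)$
that contains $z_i$. We say that $W$ \emph{locks} $z$ if some $I_i(z,W)$ is a cap
and some $I_j(z,W)$ is a cup.

\begin{lemma}\label{lem:lock}
If $W$ locks $z$, then $z$ lies on a loop, and $\tau\in W$ on this loop.
\end{lemma}
\begin{proof}
Follow $\T$ from $z$. Up to the first time at which $\tau\in\{a,b\}$, the
coordinate $x_i$ stays in the closure of the cap, where $\phi_i<b$. Likewise
$x_j$ stays in the closure of the cup, where $\phi_j>a$. So there is no such
time.
\end{proof}

\begin{lemma}\label{lem:loop}
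Let $L$ be a loop that contains a stationary point, and let
$\tau(L)=[a_0,b_0]$. Every window slightly larger than $[a_0,b_0]$ locks all
stationary points of $L$. For every slightly smaller window, these points lie in
a union of four products of passages.
\end{lemma}
\begin{proof}
The value $b_0>0$ is taken at a local maximizer $s^*$ of some $\phi_i$, and
$a_0<0$ is taken at a local minimizer of some $\phi_j$. The projection $K_l$ of
$L$ to the $l$-th coordinate is a compact interval with $\phi_l(K_l)=[a_0,b_0]$.
By genericity, a point of $K_l$ at which $\phi_l\in\{a_0,b_0\}$ is an endpoint of
$K_l$, unless it is one of these two local extrema.

The function $x_i-s^*$ changes sign along $L$ at a point with $\tau=b_0$. Since
$L$ is a circle, it vanishes at a second point, where again $\tau=b_0$. The two
points differ in some coordinate $l\ne i$. Hence $\phi_l=b_0$ at both endpoints
of $K_l$. The value $a_0$ is then taken in the interior of $K_l$, so $l=j$. Thus
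$i\ne j$, and $\phi_j=b_0$ at both endpoints of $K_j$. In the same way
$\phi_i=a_0$ at both endpoints of $K_i$. For $l\notin\{i,j\}$, the values $a_0$
and $b_0$ are taken at the two endpoints of $K_l$ and nowhere else in $K_l$.

For a slightly larger window, $K_i$ therefore lies in a cap and $K_j$ lies in a
cup. For a slightly smaller window $W$, the set $K_l\cap\phi_l^{-1}(W)$ consists
of two passages if $l\in\{i,j\}$, and of one passage otherwise.
\end{proof}

\subsection{The counting formula}

A \emph{bar} of $\phi_i$ is an interval $[\alpha,\beta]$ with $\alpha<0<\beta$,
where $\alpha=\phi_i(s^-)$ at a local minimizer $s^-$ and $\beta=\phi_i(s^+)$ at
a local maximizer $s^+$. The bar is \emph{outer} if
\begin{equation}\label{eq:outer}
  s^+<s^-,\qquad \phi_i\le\beta\ \text{ on }(-\infty,s^-],\qquad
  \phi_i\ge\alpha\ \text{ on }[s^+,\infty).
\end{equation}
Let $P$ be the set of all bars of all coordinates. A \emph{chain} is a set of
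bars, possibly empty, in which any two are nested and have no common endpoint.
For $Q\subseteq P$ put
\[
  Z(Q,y)=\sum_{\text{chains }C\subseteq Q}y^{|C|}.
\]

We count stationary points by shrinking a window. A \emph{lowering} $\mL$ moves
$b$ down past exactly one positive turning value. A \emph{raising} $\mR$ moves
$a$ up past exactly one negative turning value. The move $\mB$ does both at once.

Let $I$ be a component of $\phi_i^{-1}(W)$ that contains a zero. When $b$
decreases, $I$ merely gets shorter and keeps its type, until $b$ passes the value
of a local maximizer in $I$. At that moment $I$ is cut in two, and the two new
ends are upper ends. So a lowering leaves exactly one passage inside a given
passage, with the same orientation, and may also produce a cup. Likewise a
raising leaves exactly one passage and may also produce a cap.

\begin{lemma}\label{lem:code}
Let $W_0$ be a window, and let $J_i$ be a passage of $\phi_i$ for $W_0$,
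$i=1,\dots,n$. At most $Z(P,2)$ stationary points in $J_1\times\dots\times J_n$
are locked by no window $W\subseteq W_0$.
\end{lemma}
\begin{proof}
Fix such a point $z$. Starting from $W_0$, we shrink $W$ until it contains no
turning value, and we keep all $I_l(z,W)$ passages. We use $\mL$ if it is
available and keeps them passages. Otherwise we use $\mR$ under the same
condition. Otherwise we use $\mB$.

We must justify the last case. A cup that contains a zero has a negative local
minimum with value in $W$, and a cap that contains a zero has a positive local
maximum with value in $W$. Hence, if one single move is available and fails, the
other is available. In the last case, therefore, $\mL$ turns some $I_i$ into a
cup and $\mR$ turns some $I_j$ into a cap. Here $i$ and $j$ own the two values
passed. If $i\ne j$, the window obtained by $\mB$ locks $z$, which is excluded.
So $i=j$, and along $I_i$ we meet in order the lower end, the local maximizer,
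$z_i$, the local minimizer and the upper end. After $\mB$ the point $z_i$ lies in
the middle piece. This is a passage with the opposite orientation. The two values
passed form a bar.

We have obtained a word in the letters $\mL,\mR,\mB$. Suppose that a raising past
$\alpha$ is immediately followed by a lowering past $\beta$. Before the raising,
this lowering would have produced a cup in the coordinate $i$ that owns $\beta$,
and afterwards it does not. So $\beta$ is a local maximum value of $\phi_i$ and
$\alpha$ is a local minimum value of $\phi_i$. Again $[\alpha,\beta]$ is a bar.

Record the bar of every occurrence of $\mR\mL$ and of $\mB$, labelled by its
kind. This gives a chain with one of two labels on each member. Before, between
and after these occurrences, all lowerings precede all raisings. Hence the
labelled chain determines the word. The word determines the successive passages
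in every coordinate. The final passages are monotone and contain one zero each,
so the word determines $z$. There are $Z(P,2)$ labelled chains.
\end{proof}

Let $M(q)=\sum_z q^{\operatorname{ind}z}$, where $z$ runs over the stationary
points of the principal branch.

\begin{theorem}\label{thm:count}
For a generic separable problem the following statements hold.
\begin{enumerate}
\item[(i)] A stationary point lies on the principal branch if and only if no
window locks it.
\item[(ii)] The principal branch contains at most $Z(P,2)$ stationary points, and
every loop contains at most $4Z(P,2)$.
\item[(iii)] If $P^*$ consists of outer bars of different coordinates, then
$M(q)\ge Z(P^*,1+q)$ coefficient by coefficient.
\item[(iv)] If every profile has at most one local maximum, then
\begin{equation}\label{eq:morse}
  M(q)=\sum_{\text{chains }C\subseteq P}(1+q)^{|C|}.
\end{equation}
\end{enumerate}
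\end{theorem}
\begin{proof}
(i) This follows from Lemmas~\ref{lem:lock} and~\ref{lem:loop}.

(ii) If $W_0$ contains all turning values, each $\phi_i^{-1}(W_0)$ is a single
passage. So (i) and Lemma~\ref{lem:code} give the first bound. For a loop, let
$W_0$ be the smaller window of Lemma~\ref{lem:loop}. By Lemma~\ref{lem:lock}, no
window inside $W_0$ locks a point of the loop. Apply Lemma~\ref{lem:code} to each
of the four products.

(iii) Take a chain $[\alpha_1,\beta_1]\supset\dots\supset[\alpha_k,\beta_k]$ in
$P^*$, and label each member $\mR\mL$ or $\mB$. Start from a window that contains
all turning values. For $r=1,\dots,k$, lower until $\beta_r$ is the next value to
be passed, raise until $\alpha_r$ is the next value, and then carry out the
label. Finally lower, and then raise, as long as possible.

In each coordinate keep the only remaining passage, except that at a move $\mB$
the owner keeps the middle piece. This is possible by \eqref{eq:outer}: as long
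as the window contains an outer bar, the passage of its coordinate contains
$[s^+,s^-]$ and has its lower end on the left. We end with a stationary point $z$
whose index is the number of labels $\mB$.

Suppose that a window $(a,b)$ locks $z$. Our sequence contains a window $(a',b')$
with no turning value between $b$ and $b'$, and we may take $b'=b$. If $a'\ge a$,
the coordinate that has a cap for $(a,b)$ has a cap for $(a',b)$. If $a'\le a$,
the cup for $(a,b)$ is a cup for $(a',b)$. Both contradict the construction. By
(i), $z$ lies on the principal branch.

It remains to recover the labelled chain from $z$. For a bar
$[\alpha,\beta]\in P^*$ of coordinate $i$, we have $z_i<s^+$, or
$s^+<z_i<s^-$, or $z_i>s^-$, according as $\beta$ was passed before, together
with, or after $\alpha$. So $z$ determines the bars labelled $\mB$, and also the
set $A$ of bars of $P^*$ for which $\alpha$ was passed no later than $\beta$. The
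set $A$ contains the chain. If $[\alpha,\beta]\in A$, the part of the word from
the passing of $\alpha$ to the passing of $\beta$ contains $\mR\mL$ or $\mB$.
Hence $\alpha\le\alpha_r$ and $\beta\le\beta_r$ for some $r$. The members of a
chain are incomparable in this componentwise order. So the chain is the set of
maximal elements of $A$.

(iv) Each coordinate has at most one bar, and it is outer. Apply (iii) with
$P^*=P$. By (ii), equality holds at $q=1$, and hence in every coefficient.
\end{proof}

\begin{corollary}\label{cor:quartic}
If all $f_i$ are quartic polynomials with positive leading coefficients and the
problem is generic, then the principal branch contains every global minimizer.
\end{corollary}
\begin{proof}
Let $z$ be a global minimizer. If $\phi_i$ has one zero, then $I_i(z,W)$ is
always a passage. Otherwise $\phi_i$ has a bar $[\alpha,\beta]$, and $z_i$ is its
first or last zero. The cubic $\phi_i-(\alpha+\beta)/2$ is odd about its
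inflection point. So $z_i$ can be the first zero only if $\beta\ge|\alpha|$, and
the last zero only if $\beta\le|\alpha|$.

The first zero never lies in a cup. It lies in a cap only if $b>\beta$ and
$a>\alpha$, which forces $b>|a|$. The last zero never lies in a cap, and it lies
in a cup only if $b<|a|$. So no window locks $z$.
\end{proof}

\begin{remark}
By \eqref{eq:morse}, for double wells the principal branch contains all
stationary points exactly when $P$ is a chain. This happens for the
Styblinski--Tang function tested in \cite{LXLZ}, whose terms are equal, whenever
the $v_i$ are distinct and have the same sign. All $3^n$ stationary points then
lie on one curve. Suppose instead that the $\alpha_i$ and the $\beta_i$ are two
independent samples from continuous distributions. Then $M(0)$ is distributed as
the number of increasing subsequences of a random permutation. Its mean is
$\sum_k\binom nk/k!=e^{(2+o(1))\sqrt n}$ \cite{LP}. The next section shows that
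the second behaviour is the stable one.
\end{remark}

\section{Probabilistic analysis}\label{sec:prob}

In this section we consider
\begin{equation}\label{eq:smoothed}
  f(x)=\sum_{i=1}^n f_i(x_i)-c^Tx .
\end{equation}
Each $f_i'$ is a fixed profile with at most $m$ local maxima, $m\ge1$, and its
turning values are pairwise different and lie in $[-1,1]$. Let $0<\sigma\le1$.
The $2n$ random variables $c_i,v_i$ are independent, and their densities satisfy
\begin{equation}\label{eq:dens}
  \rho_{c_i}(s)\le1/\sigma,\qquad \rho_{v_i}(s)\le\min\{1,s^{-2}\}.
\end{equation}
This holds in the \emph{Gaussian model} $c\sim N(0,\sigma^2I)$, $v\sim N(0,I)$,
in which the direction of $v$ is uniform. The problem is generic almost surely.
We first bound the expected number of chains, and then give a tool for finding
long chains.

\begin{lemma}\label{lem:moment}
For each $i$ in a subset of $\{1,\dots,n\}$, fix numbers
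$-1\le y_i^-<y_i^+\le1$, and consider the interval with endpoints
$(y_i^\pm-c_i)/v_i$. Fix $t\in\R$. Let $Q$ be the set of those intervals that
contain $t$ in their interior, and define chains in $Q$ as for bars. Then
\[
  \E\,Z(Q,2)\le\exp\bigl(23\sqrt{n/\sigma}\bigr).
\]
\end{lemma}
\begin{proof}
Drop the index $i$. Write an interval of $Q$ as $[t-u,t+w]$, and put $s=u+w$ and
$Y=y^+-y^-\le2$. If $v>0$, then
\[
  v=Y/s,\qquad c+tv=y^-+Yu/s .
\]
The Jacobian of $(u,w)\mapsto(c,v)$ has absolute value $Y^2/s^3$, and the same is
true for $v<0$. By \eqref{eq:dens}, the density of $(u,w)$ on $(0,\infty)^2$ is
at most
\[
  \frac2\sigma\min\Bigl\{\frac{Y^2}{s^3},\frac1s\Bigr\}
  \le\frac2\sigma\,\omega(s)^2\le\frac2\sigma\,\omega(u)\omega(w),
  \qquad \omega(s)=\min\{2s^{-3/2},s^{-1/2}\}.
\]
We have $(\int_0^\infty\omega)^2=32$. For $k$ given coordinates to form a chain
of $Q$ in a given order, both their $u$'s and their $w$'s must be ordered. This
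has probability at most $(64/\sigma)^k/k!^2$. Consequently
\[
  \E\,Z(Q,2)\le\sum_{k\ge0}\frac{(128n/\sigma)^k}{k!^2}
  \le\exp\bigl(2\sqrt{128n/\sigma}\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cells}
For every $\gamma>0$ there is $\theta>0$ with the following property. Consider
$K$ disjoint cells and $k$ independent random points. Suppose that each point
falls into each cell with probability at least $\gamma/k$. Then, with probability
at least $1-e^{-\theta K}$, at least $\theta K$ cells are occupied.
\end{lemma}
\begin{proof}
Otherwise some $K-\lfloor\theta K\rfloor$ cells are all empty. By the union
bound, this has probability at most
$\bigl((e/\theta)^\theta e^{-\gamma(1-\theta)}\bigr)^K$, which is at most
$e^{-\theta K}$ for small $\theta$.
\end{proof}

We say that $f_i$ has a \emph{$\delta$-barrier} if $f_i'(s)\ge\delta$ and
$f_i'(s')\le-\delta$ for some $s<s'$.

\begin{theorem}[Square-root law]\label{thm:sqrt}
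Consider the problem \eqref{eq:smoothed}.
\begin{enumerate}
\item[(i)] Under \eqref{eq:dens}, with probability at least
$1-2m^3n\,e^{-\sqrt{n/\sigma}}$, every component of $\T$ has at most
$\exp(30m^2\sqrt{n/\sigma})$ stationary points and at most as many turning
points.
\item[(ii)] In the Gaussian model, assume that every $f_i$ has a
$\delta$-barrier, $\delta>0$. There are $\kappa>0$ and $n_0$, depending only on
$\delta$, such that the following holds for $n\ge n_0$ with probability at least
$1-e^{-\kappa\sqrt n}$. The function $f$ has at least $e^{\kappa n}$ local
minimizers, and at least $e^{\kappa\sqrt n}$ of them lie on the principal branch.
\item[(iii)] If in addition $f_1=\dots=f_n$, the last number can be replaced by
$\exp(\kappa\min\{n,\sqrt{n/\sigma}\})$.
\end{enumerate}
\end{theorem}

There are at most $(2m+1)^n$ stationary points in all. So in case (iii) the
numbers of local minimizers and of stationary points on the principal branch are
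both
\[
  \exp\bigl(\Theta(\min\{n,\sqrt{n/\sigma}\})\bigr)
\]
with probability tending to one, uniformly in $\sigma$.

\begin{proof}
(i) Put $\Lambda=\sqrt{n/\sigma}\ge1$. Each $f_i'$ has at most $m^2$ pairs
$y^-<y^+$ that consist of a local minimum value and a local maximum value.
Distribute these pairs into $m^2$ classes, with at most one pair of each
coordinate in each class. Each pair gives an interval as in
Lemma~\ref{lem:moment}.

There are at most $2mn$ turning values $t^*=(y-c_i)/v_i$, and each is independent
of the coordinates other than its owner $i$. For each $t^*$ and each class, apply
Lemma~\ref{lem:moment} to those other coordinates, conditionally on $(c_i,v_i)$.
By Markov's inequality, all the resulting sums $Z(Q,2)$ are at most
$e^{24\Lambda}$, with the probability stated.

Assume this event. Let $t$ be any number that is not a turning value, and let
$P_t$ be the set of all intervals that contain $t$. If $P_t$ is not empty, let
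$t^*$ be the first turning value above $t$. Every interval of $P_t$ contains
$t^*$ in its interior, except possibly those of the owner of $t^*$. Adding one
interval multiplies $Z(\cdot,2)$ by at most $3$, and $Z(\cdot,2)$ is
submultiplicative over the classes. Hence $Z(P_t,2)\le(3e^{24\Lambda})^{m^2}$.

Apply Theorem~\ref{thm:count}(ii) to the profiles $\phi_i-t$. It shows that every
component meets the level $\tau=t$ in at most $4Z(P_t,2)\le e^{27m^2\Lambda}$
points. For $t=0$ this bounds the stationary points. Distinct turning points with
the same value give distinct points of the same component at a nearby level. So a
component has at most $2mn\,e^{27m^2\Lambda}\le e^{30m^2\Lambda}$ turning points.

(ii) Below, $\gamma$ denotes positive constants that depend only on $\delta$.
Maximize $f_i'(s)-f_i'(s')$ over the pairs $s<s'$ in the definition of a
$\delta$-barrier. A maximizing pair satisfies \eqref{eq:outer}. So $f_i'$ has an
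outer bar $[y_i^-,y_i^+]$ with $\delta\le|y_i^\pm|\le1$. If $|c_i|\le\delta/2$
and $v_i>0$, then $\phi_i=(f_i'-c_i)/v_i$ has the outer bar $[-u_i,w_i]$, where
\[
  u_i=(c_i-y_i^-)/v_i,\qquad w_i=(y_i^+-c_i)/v_i .
\]
By Chernoff's bound, with probability at least $1-e^{-\gamma n}$ there are at
least $\gamma n$ indices with $|c_i|\le\delta/2$. Each of these terms has at
least two local minimizers, which proves the first assertion.

Condition on such a vector $c$, and put $\epsilon=n^{-1/2}$. For these indices
the numbers $r_i=\ln\bigl((c_i-y_i^-)/(y_i^+-c_i)\bigr)$ are bounded in terms of
$\delta$. By the pigeonhole principle there are a number $r$ and a set $S$ of
such indices with
\begin{equation}\label{eq:strip}
  |S|\ge\gamma/\epsilon,\qquad |r_i-r|\le\epsilon\quad(i\in S).
\end{equation}
For an integer $0\le j<1/\epsilon$, say that $i\in S$ falls into cell $j$ if
$v_i>0$ and $4j\epsilon\le\ln w_i\le(4j+1)\epsilon$. This has probability at
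least $\gamma\epsilon$, and it implies
$(4j-1)\epsilon\le\ln u_i-r\le(4j+2)\epsilon$. So bars in different cells are
strictly nested. By Lemma~\ref{lem:cells}, with probability at least
$1-e^{-\gamma/\epsilon}$ there is a chain of $k\ge\gamma/\epsilon$ outer bars of
different coordinates. Theorem~\ref{thm:count}(iii) gives $M(0)\ge2^k$.

(iii) Choose the same $y^\pm$ for all $i$, and put
$\epsilon=\max\{1/n,\sqrt{\sigma/n}\}$ and
$S=\{i:|c_i|\le\delta\epsilon/4\}$. Then
$\E|S|\ge\gamma n\min\{1,\epsilon/\sigma\}\ge\gamma/\epsilon$. So
\eqref{eq:strip} holds with $r=\ln(|y^-|/y^+)$, with probability at least
$1-e^{-\gamma/\epsilon}$. The rest of the argument is unchanged.
\end{proof}

\begin{remark}
The Gaussian model is invariant under orthogonal maps, and these carry Newton
trajectories to Newton trajectories. In that model Theorem~\ref{thm:sqrt}
therefore also holds for functions that are separable only in an unknown
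orthonormal basis.
\end{remark}

\section{Coupled problems}\label{sec:coupled}

When the variables interact, the equations $\phi_i(x_i)=\tau$ hold only
approximately. We show that both mechanisms survive. Nested bars force the
trajectory to oscillate, and locks keep it away from many stationary points.

\subsection{Forced oscillations}

\begin{lemma}\label{lem:triple}
For $j=1,\dots,k$, let $\phi_j$ be a profile with exactly two turning values
$\alpha_j<\beta_j$. Assume that $\alpha_{j-1}+2\epsilon<\alpha_j$ and
$\beta_j<\beta_{j-1}-2\epsilon$ for $j\ge2$. Consider a continuous path
$(x,\tau)$ with $|\phi_j(x_j)-\tau|\le\epsilon$ for all $j$, on which $\tau$
takes a value below $\alpha_1-\epsilon$ and a value above $\beta_1+\epsilon$.
Then the path has $3^k$ nonoverlapping pieces, each with
$\tau\le\alpha_k+\epsilon$ at one end and $\tau\ge\beta_k-\epsilon$ at the other.
\end{lemma}
\begin{proof}
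We may assume that the path starts with the low value and ends with the high one.
Let $s^+<s^-$ be the local maximizer and minimizer of $\phi_1$. At the start
$\phi_1(x_1)<\alpha_1$, so $x_1<s^+$. At the end $\phi_1(x_1)>\beta_1$, so
$x_1>s^-$. Hence $x_1$ passes $s^+$, where $\tau\ge\beta_1-\epsilon$, and later
passes $s^-$, where $\tau\le\alpha_1+\epsilon$. These two times cut the path into
three pieces. Each of them satisfies the hypothesis for $\phi_2,\dots,\phi_k$,
and we conclude by induction.
\end{proof}

\subsection{Weak coupling of arbitrary form}

Consider
\begin{equation}\label{eq:weak}
  f(x)=\sum_{i=1}^n\Bigl(\frac14x_i^4-\frac32x_i^2-c_ix_i\Bigr)+h(x),
\end{equation}
where the $c_i$ are uniform on $[-1,1]$, the $v_i$ are uniform on $[1,2]$, and
all of them are independent. We call $h\in C^2(\R^n)$ an
\emph{$\epsilon$-coupling} if $\|\nabla h\|_\infty\le\epsilon$ and
$\|\nabla^2h\|_2\le1$ at every point. It may involve all the variables, and it
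may depend on $c$ and $v$. We call it \emph{regular} if $0$ is a regular value of
$(x,\tau)\mapsto g(x)-\tau v$.

\begin{theorem}\label{thm:weak}
There are absolute constants $C,\kappa,\epsilon_0>0$ such that the following
holds for $n^{-1/2}\le\epsilon\le\epsilon_0$. For every $\epsilon$-coupling, the
function \eqref{eq:weak} has exactly $3^n$ stationary points, of which $2^n$ are
local minimizers. Moreover:
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\epsilon n}$, for every
$\epsilon$-coupling, every component of $\T$ contains at most $e^{C\epsilon n}$
stationary points.
\item[(ii)] With probability at least $1-e^{-\kappa/\epsilon}$, for every regular
$\epsilon$-coupling, the principal branch exists and contains at least
$e^{\kappa/\epsilon}$ stationary points.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\epsilon_0\le1/2$. The set $\{s:|s^3-3s|\le3/2\}$ consists of three
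intervals separated by the points $\pm1$, and $|3s^2-3|\ge2$ on it. Choose one
interval for each coordinate. Solving $x_i^3-3x_i=c_i-\partial_ih(x)$ for the
$x_i$ on the left gives a contraction of the product of these intervals. So each
product contains exactly one stationary point, and there are no others. Since
$\|\nabla^2h\|_2\le1$, the Hessian there is nonsingular, and its index is the
number of middle intervals. We call the interval that contains $z_i$ the
\emph{state} of $i$ at $z$.

The profile $\phi_i(s)=(s^3-3s-c_i)/v_i$ has the turning values
$\alpha_i=\phi_i(1)$ and $\beta_i=\phi_i(-1)$. The points $(\alpha_i,\beta_i)$
are independent and have a bounded density on $[-3,0]\times[0,3]$. On $\T$ we
have $|\phi_i(x_i)-\tau|\le\epsilon$, and therefore
\begin{equation}\label{eq:facts}
\begin{aligned}
  x_i\le1&\ \Rightarrow\ \tau\le\beta_i+\epsilon,&\qquad
  x_i=1&\ \Rightarrow\ \tau\le\alpha_i+\epsilon,\\
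  x_i\ge-1&\ \Rightarrow\ \tau\ge\alpha_i-\epsilon,&
  x_i=-1&\ \Rightarrow\ \tau\ge\beta_i-\epsilon .
\end{aligned}
\end{equation}

(i) Let $K$ be a component of $\T$, and put $a_0=\inf_K\tau$ and
$b_0=\sup_K\tau$, possibly infinite. Call $i$ \emph{marginal} if
$|\alpha_i-a_0|\le\epsilon$ or $|\beta_i-b_0|\le\epsilon$. Call it \emph{inner}
if $\alpha_i>a_0+\epsilon$ and $\beta_i<b_0-\epsilon$.

Every other index has the same state at all stationary points of $K$. Indeed,
suppose that $\alpha_i<a_0-\epsilon$. Then $x_i\ne1$ on $K$ by \eqref{eq:facts}.
If $\beta_i>b_0+\epsilon$, then also $x_i\ne-1$ on $K$. If
$\beta_i<b_0-\epsilon$, then $x_i>1$ somewhere on $K$, and hence everywhere on
$K$. The remaining case is symmetric.

Next let $i,j$ be inner, with $\alpha_i+2\epsilon<\alpha_j$ and
$\beta_i+2\epsilon<\beta_j$. We claim that
\begin{equation}\label{eq:nolock}
  K\cap U=\emptyset,\qquad\text{where }U=\{x\in\T:\ x_i<1,\ x_j>-1\}.
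\end{equation}
On the closure of $U$ we have $\alpha_j-\epsilon\le\tau\le\beta_i+\epsilon$. By
\eqref{eq:facts}, this excludes $x_i=1$ and $x_j=-1$. So $U$ is open and closed
in $\T$. If it met $K$, it would contain $K$, and then $b_0\le\beta_i+\epsilon$.
This is false because $i$ is inner.

Cover $[-3,0]\times[0,3]$ by a $G\times G$ grid of half-open squares of side
$2\epsilon$, with $G=O(1/\epsilon)$. Number the columns by increasing $\alpha$
and the rows by increasing $\beta$. For a stationary point $z\in K$, let
$\ell(r)$ be the lowest row of an inner index $i$ that has $z_i<1$ and lies in a
column $\le r$. Put $\ell(r)=G+1$ if there is none. The function $\ell$ is
nonincreasing, so there are at most $4^G$ possibilities for it.

Consider an inner index $j$ in column $r$ and row $s$. If $s<\ell(r)$, then
$z_j>1$. If $s\ge\ell(r-2)+2$, then $z_j<-1$ by \eqref{eq:nolock}. The remaining
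squares form a set $S_\ell$ with
\[
  |S_\ell|\le\sum_{r=1}^G\bigl(\ell(r-2)+2-\ell(r)\bigr)\le4G .
\]
Thus $z\in K$ is determined by $\ell$, the states of the indices in $S_\ell$, and
the states of the marginal indices. The marginal indices lie in the union of two
adjacent rows and two adjacent columns.

There are at most $4^G+G^2$ sets of squares of these two kinds, and this family
does not depend on $c$, $v$ or $h$. Each of the sets has area $O(\epsilon)$. So
the number $X$ of indices in it satisfies $\E e^X\le e^{O(\epsilon n)}$. Since
$G=O(\epsilon n)$, the union bound gives an absolute constant $C'$ such that all
these numbers are at most $C'\epsilon n$, with probability at least
$1-e^{-\epsilon n}$. In that event $K$ contains at most $4^G3^{2C'\epsilon n}$
stationary points.

(ii) For large $t$, a point of $\T$ with $\tau=t$ lies in $(2,\infty)^n$, where
$f$ is strictly convex. So there is at most one such point. There is at least
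one, since $f(x)-tv^Tx$ is coercive. The same holds for large negative $t$, and
Property~\ref{prop:branch} applies.

The density of $(\alpha_i,\beta_i)$ is bounded below near the segment
$\{(-r,r):1.2\le r\le1.8\}$. Take as cells the squares
$[-r-\epsilon,-r]\times[r,r+\epsilon]$, where $r$ runs through this range in
steps of $4\epsilon$. Each has probability $\Omega(\epsilon^2)=\Omega(1/n)$. By
Lemma~\ref{lem:cells}, $k=\Omega(1/\epsilon)$ of them are occupied, with the
probability stated. By Lemma~\ref{lem:triple}, $\tau$ then changes sign at least
$3^k$ times along the principal branch.
\end{proof}

For $\epsilon=n^{-1/2}$ both bounds are $\exp(\Theta(\sqrt n))$. For a small
$\epsilon$ independent of $n$, every component still contains only an
exponentially small fraction of the local minimizers.

\subsection{Random sparse polynomials}

We now allow couplings of unit size. Fix an even integer $p\ge4$ and an integer
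$D\ge0$. Let $\mathcal M$ be a set of monomials of degree less than $p$, each
involving at least two variables, such that every variable occurs in at most $D$
of them. Nearest-neighbour interactions on a chain or a lattice are examples. Put
\begin{equation}\label{eq:sparse}
  f(x)=\sum_{i=1}^n\psi_i(x_i)+\sum_{\mu\in\mathcal M}\xi_\mu\,\mu(x),\qquad
  \psi_i'(s)=s^{p-1}+\sum_{l=0}^{p-2}\xi_{il}s^l,
\end{equation}
where all coefficients $\xi$ are independent and uniform on $[-1,1]$. The
direction $v$ is any fixed vector such that
\begin{equation}\label{eq:v}
  0<|v_i|\le1\ \text{ for all }i,\qquad
  |v_i|\ge1/2\ \text{ for at least }n/3\text{ indices}.
\end{equation}

\begin{theorem}\label{thm:sparse}
There are $\kappa>0$ and $n_0$, depending only on $p$ and $D$, such that the
following holds for $n\ge n_0$ and $\nu=n^{1/(D+2)}$. Almost surely the Newton
trajectory of \eqref{eq:sparse}--\eqref{eq:v} has a principal branch. Moreover:
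\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\kappa\nu}$, the principal branch
contains at least $e^{\kappa\nu}$ stationary points.
\item[(ii)] With probability at least $1-e^{-\kappa\nu}$, the following holds for
every continuous path $(x,\tau)$ from $|\tau|=1$ to $\tau=0$ along which
$\|g(x)-\tau v\|_\infty\le1/\nu$. The curve $x$ has length at least
$e^{\kappa\nu}$, and $\tau$ has at least $e^{\kappa\nu}$ local extrema. This
applies in particular to the principal branch, followed from either end up to its
first stationary point.
\item[(iii)] If $p\ge6$, then with probability at least $1-e^{-\kappa n}$ every
stationary point $z$ of the principal branch satisfies
$f(z)\ge\min f+\kappa n$.
\end{enumerate}
\end{theorem}
\begin{proof}
All constants depend only on $p$ and $D$. The law of $f$, up to an additive
constant, is invariant under $x_i\mapsto-x_i$. So we may assume that all $v_i$
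are positive.

Suppose that $\|g(x)-\tau v\|_\infty\le1$ and $R=\|x\|_\infty\ge1$. The equation
of a largest coordinate gives
\begin{equation}\label{eq:apriori}
  R^{p-1}\le(p-1)(D+1)R^{p-2}+|\tau|+1 .
\end{equation}
So $\tau$ is proper on $\T$, and $|\tau|\le1$ implies
$\|x\|_\infty\le R_0:=(p-1)(D+1)+2$. The vector $(\xi_{i0})_i$ enters $g$
additively. By Sard's theorem, $\T$ is therefore almost surely a smooth curve.
For large $|\tau|$ put $x=|\tau|^{1/(p-1)}y$. Then $y$ is bounded by
\eqref{eq:apriori}, and the equations divided by $|\tau|$ tend in $C^1$ on
bounded sets to $y_i^{p-1}=\pm v_i$. This system has exactly one real solution,
and it is nondegenerate. Hence Property~\ref{prop:branch} applies.

Choose greedily a set $S$ of $\Omega(n)$ indices with $v_i\ge1/2$, no two of
which occur in a common monomial. The coefficients attached to different $i\in S$
are independent. Call $i\in S$ \emph{$\epsilon$-free} if $|\xi_\mu|\le\epsilon$
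for all $\mu\in\mathcal M$ that contain $x_i$. This event has probability at
least $\epsilon^D$ and is independent of $\psi_i$. Put $\phi_i=\psi_i'/v_i$.
There is a constant $C$ such that, for $\epsilon\le1$ and every $\epsilon$-free
index $i$,
\begin{equation}\label{eq:free}
  |\tau|\le1,\quad\|g(x)-\tau v\|_\infty\le\epsilon
  \qquad\Longrightarrow\qquad|\phi_i(x_i)-\tau|\le C\epsilon .
\end{equation}

(i) and (ii). Put $\epsilon=1/\nu$ and fix $t\in\{-1/8,0,1/8\}$. Consider the
squares
\[
  [t-r-\epsilon,\,t-r]\times[t+r,\,t+r+\epsilon],
\]
where $r$ runs through $[1/32,1/16]$ in steps of $(2C+2)\epsilon$. Say that
$i\in S$ falls into a square if $i$ is $\epsilon$-free, $\phi_i$ has exactly two
turning values $\alpha_i<\beta_i$, and $(\alpha_i,\beta_i)$ lies in the square.

Every pair $-1/4\le y^-<y^+\le1/4$ is the pair of turning values of a polynomial
$s^{p-1}+\xi_1s+\xi_0$ with $-1<\xi_1<0$ and $|\xi_0|\le1/4$. Indeed, the turning
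values of $s^{p-1}-s$ have absolute value at least $2/(3\sqrt3)>1/4$. Such a
polynomial has exactly two real critical points $s^+<s^-$. Both are simple, so
this persists under small changes of the lower-order coefficients. The Jacobian
of the map from $(\xi_0,\xi_1)$ to the turning values has absolute value
$s^--s^+>0$. By the inverse function theorem and compactness, each $i\in S$
therefore falls into each square with probability
$\Omega(\epsilon^{D+2})=\Omega(1/n)$.

By Lemma~\ref{lem:cells}, with probability $1-e^{-\Omega(\nu)}$ there are
$k=\Omega(\nu)$ occupied squares for each of the three values of $t$. A path as
in (ii) has a piece on which $\tau$ has the range $[0,1]$ or $[-1,0]$. Apply
\eqref{eq:free} and Lemma~\ref{lem:triple} to this piece, with tolerance
$C\epsilon$ and with $t=1/8$ or $t=-1/8$. For large $n$, it follows that $\tau$
crosses $[t-1/40,t+1/40]$ at least $3^k$ times. This gives at least $3^k-1$ local
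extrema. The profiles are uniformly Lipschitz on $[-R_0,R_0]$, so by
\eqref{eq:free} each crossing moves $x$ by at least a positive constant. This
proves (ii). For (i), use $t=0$ and a piece of the principal branch on which
$\tau$ has the range $[-1,1]$.

(iii) We construct a term whose best well lies in a cap. Let $T_k$ be the
Chebyshev polynomials. A primitive of $T_{p-1}$ is
\[
  \Psi=\frac12\Bigl(\frac{T_p}{p}-\frac{T_{p-2}}{p-2}\Bigr).
\]
Put $\vartheta_1=\pi/(2p-2)$ and $\vartheta_2=5\vartheta_1$. Then
\[
  \Psi(\cos\vartheta_l)=-\frac12\Bigl(\frac1p+\frac1{p-2}\Bigr)\sin\vartheta_l,
  \qquad l=1,2 .
\]
The last local minimizer of $T_{p-1}$ is $\cos2\vartheta_1$. There $T_{p-1}=-1$,
and to the left of it $T_{p-1}\le1$. To the right of it, $\Psi$ is smallest at
$\cos\vartheta_1$. Since $p\ge6$, we have $\vartheta_2\le\pi/2$, and therefore
$\Psi(\cos\vartheta_2)<\Psi(\cos\vartheta_1)$.

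Fix small $\zeta,\lambda>0$, and put $\eta=2^{2-p}\lambda^{p-1}<1/2$ and
$\bar\psi'(s)=\eta\,(T_{p-1}(s/\lambda)-\zeta)$. This polynomial is monic, and
its other coefficients lie in $(-1,1)$. Put $s_*=\lambda\cos2\vartheta_1$ and
$s_0=\lambda\cos\vartheta_2$. There is $\delta>0$ such that every $\psi$ of the
form \eqref{eq:sparse} with coefficients close enough to those of $\bar\psi$
satisfies
\begin{equation}\label{eq:typeA}
  \psi'\le\eta-\delta\ \text{ on }[-R_0,s_*],\qquad
  \psi'(s_*)\le-\eta-\delta,\qquad
  \psi\ge\psi(s_0)+2\delta\ \text{ on }[s_*,R_0].
\end{equation}

By the pigeonhole principle, we can shrink $S$ by a constant factor so that
$|v_i-\bar v|\le\delta/2$ on $S$ for some $\bar v\in[1/2,1]$. Let $\epsilon_1$ be
a small constant. An $\epsilon_1$-free index $i\in S$ has \emph{type A} if
$\psi_i$ satisfies \eqref{eq:typeA}, and \emph{type B} if $s\mapsto\psi_i(-s)$
does. With probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ indices of each
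type. By \eqref{eq:free}, we can choose $\epsilon_1$ so that they satisfy
$|\psi_i'(x_i)-\bar v\tau|<\delta$ on $\T\cap\{|\tau|\le1\}$.

Let $i$ have type A and $j$ have type B, and put
\[
  U=\{x\in\T:\ |\bar v\tau|<\eta,\ x_i<s_*,\ x_j>-s_*\}.
\]
On the closure of $U$ we have $|\tau|\le1$. There the first inequality of
\eqref{eq:typeA} gives $\bar v\tau<\eta$ when applied to $i$, and
$\bar v\tau>-\eta$ when applied to $j$. The second inequality then excludes
$x_i=s_*$ and $x_j=-s_*$. So $U$ is compact and open in $\T$, and it does not
meet the principal branch.

Let $z$ be a stationary point of the principal branch. It follows that
$z_i\ge s_*$ for all $i$ of type A, or $z_j\le-s_*$ for all $j$ of type B. In the
first case replace all coordinates of type A by $s_0$. Each replacement lowers
$\psi_i$ by at least $2\delta$. It changes the mixed terms by at most $\delta$,
provided that $\epsilon_1$ is small enough. Hence $f(z)-\min f=\Omega(n)$. The
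second case is symmetric.
\end{proof}

\begin{remark}
Let $D=0$, and let $v$ be uniform on $[-1,1]^n$, so that \eqref{eq:v} holds with
high probability. Condition on the coefficients $\xi_{il}$ with $l\ge1$, and
divide $f$ by a constant that depends on $p$. Almost surely this gives a problem
of the form \eqref{eq:smoothed}--\eqref{eq:dens} with constant $\sigma$. By
Theorems~\ref{thm:sqrt}(i) and~\ref{thm:sparse}(ii), with high probability the
global Newton method passes $\exp(\Theta(\sqrt n))$ turning points before it
finds its first stationary point. So the exponent $1/(D+2)$ is exact for $D=0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

On the randomly perturbed separable multiwell problems of
Section~\ref{sec:prob}, with a perturbation of fixed size, the principal branch
carries $\exp(\Theta(\sqrt n))$ local minimizers out of $\exp(\Theta(n))$, and no
component does better. This confirms that a Newton trajectory finds many local
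minimizers, and it shows how small their share is. The principal branch contains
the global minimizers of generic separable quartics. For the random sparse
polynomials of degree at least six, it misses the minimum value by an amount
proportional to $n$. Accurate tracking of the trajectory has superpolynomial
length with high probability, even when each variable alone poses a trivial
problem.

These results concern methods that stay on or near the trajectory. They give no
lower bound for descent methods that are free to leave it, such as the algorithm
of \cite{LXLZ}. For couplings of unit size we have only a lower bound on the
number of stationary points reached. We do not know its true order for $D\ge1$,
or whether it becomes exponential in $n$. Dense random polynomials also remain
open.

\begin{thebibliography}{99}

\bibitem{BP} C. Beltr\'an and L. M. Pardo, Smale's 17th problem: average
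polynomial time to compute affine and projective solutions,
\emph{J. Amer. Math. Soc.} 22 (2009), 363--385.

\bibitem{Branin} F. H. Branin, Widely convergent method for finding multiple
solutions of simultaneous nonlinear equations,
\emph{IBM J. Res. Develop.} 16 (1972), 504--522.

\bibitem{Brent} R. P. Brent, On the Davidenko--Branin method for solving
simultaneous nonlinear equations, \emph{IBM J. Res. Develop.} 16 (1972),
434--436.

\bibitem{BC} P. B\"urgisser and F. Cucker, On a problem posed by Steve Smale,
\emph{Ann. of Math.} 174 (2011), 1785--1836.

\bibitem{Diener} I. Diener, Trajectory methods in global optimization, in
\emph{Handbook of Global Optimization} (R. Horst and P. M. Pardalos, eds.),
Kluwer, 1995, 649--668.

\bibitem{GPY} J. E. Goodman, J. Pach and C. K. Yap, Mountain climbing, ladder
moving, and the ring-width of a polygon, \emph{Amer. Math. Monthly} 96 (1989),
494--510.

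\bibitem{Hammersley} J. M. Hammersley, A few seedlings of research, in
\emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~1, 1972,
345--394.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential
lower bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989),
379--416.

\bibitem{LP} V. Lifschitz and B. Pittel, The number of increasing subsequences of
the random permutation, \emph{J. Combin. Theory Ser. A} 31 (1981), 1--20.

\bibitem{LXLZ} X.-L. Luo, H. Xiao, J.-H. Lv and S. Zhang, Explicit
pseudo-transient continuation and the trust-region updating strategy for
unconstrained optimization, arXiv:2012.14808.

\bibitem{LXZ} X.-L. Luo, H. Xiao and S. Zhang, Continuation Newton methods with
deflation techniques for global optimization problems, arXiv:2107.13864.

\bibitem{Megiddo} N. Megiddo, On the expected number of linear complementarity
cones intersected by random and semi-random rays, \emph{Math. Program.} 35
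(1986), 225--235.

\bibitem{Murty} K. G. Murty, Computational complexity of complementary pivot
methods, \emph{Math. Program. Study} 7 (1978), 61--73.

\bibitem{Pete} G. Pete, Corner percolation on $\mathbb Z^2$ and the square root
of 17, \emph{Ann. Probab.} 36 (2008), 1711--1747.

\bibitem{Smale} S. Smale, A convergent process of price adjustment and global
Newton methods, \emph{J. Math. Econom.} 3 (1976), 107--120.

\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why
the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004),
385--463.

\bibitem{TM} M. M. Terzi and M. Mungan, State transition graph of the Preisach
model and the role of return-point memory, \emph{Phys. Rev. E} 102 (2020),
012122.

\bibitem{Whittaker} J. V. Whittaker, A mountain-climbing problem,
\emph{Canad. J. Math.} 18 (1966), 873--882.

\end{thebibliography}

\end{document}
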